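\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\iL}{\mathcal{L}}
\newcommand{\un}{\mathrm{un}}
\newcommand{\im}{\mathrm{i}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\LARGE\bf Complementarity in Linear Estimation}
\bigskip
\centerline{\LARGE\bf of a Qubit State: a Direct Proof}
\bigskip\bigskip

\begin{quote}
{\bf Abstract:} Three linearly independent spin components of a qubit are
measured equally often, on separate copies, and the state is estimated by
matching the sample means. Petz, Hangos and Magyar proved that complementary
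observables minimize the determinant of the mean quadratic error matrix,
averaged over a rotationally invariant distribution of states. A proof is given
in which neither the estimate nor its error matrix is computed. The harmonic
mean of the eigenvalues of the averaged matrix is the same for all triples of
observables, and the theorem follows, together with its converse. The two
asymptotic theorems of the same authors are also derived by elementary means.
\end{quote}

\section{Introduction}

An unknown quantum state can be reconstructed from many different families of
observables, and the accuracy depends on the family. Wootters and Fields
\cite{WF} singled out the complementary ones by their information gain. The
main theorem of Petz, Hangos and Magyar \cite[Theorem 3]{PHM} reaches the same
conclusion for three spin measurements on a qubit, with the determinant of the
rotationally averaged error matrix of the linear estimate as the criterion.
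Larger systems were treated by Baier and Petz \cite{BP} and by Petz and Ruppert
\cite{PR}.

The proof in \cite{PHM} is the simplest one known to us, and \cite{PR} follows
the same plan. It finds a formula for the error matrix and reduces the problem
to the largest volume of a parallelepiped. The proof below needs neither the
formula nor the volume. Its one step of substance is that a square matrix with
orthonormal rows has columns of unit length. This fixes the trace of the
inverse of the averaged error matrix. Deducing optimality from such a fixed
trace is an old idea of experimental design, see Kiefer \cite{Kiefer}. Scott
\cite{Scott} and Roy and Scott \cite{RS} used it in tomography for the mean
squared Hilbert--Schmidt error.

The theorems are numbered as in \cite{PHM}. The main one is in Section
\ref{S:qubit}, which does not depend on the two short sections before it.

\section{The unconstrained estimate}

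Let $\rho$ be a $k\times k$ density matrix, $k\ge2$, and let $E_{ij}$ be the
matrix units. The $k^2-1$ observables
$$
Z_{ii}=E_{ii}\quad(i<k),\qquad X_{ij}=E_{ij}+E_{ji},\quad
Y_{ij}=\im E_{ij}-\im E_{ji}\quad(i<j)
$$
have expectations $\rho_{ii}$, $2\,\mathrm{Re}\,\rho_{ij}$ and
$2\,\mathrm{Im}\,\rho_{ij}$. Each such observable $M$ is measured on $r$ copies
of its own, so there are $n=r(k^2-1)$ independent outcomes. Write $\overline M$
for the sample mean. The {\bf unconstrained estimate} $\Phi_n^{\un}$ is the
self-adjoint matrix of trace 1 such that $\Tr \Phi_n^{\un}M=\overline M$ for
all these $M$. It satisfies $\E\,\Phi_n^{\un}=\rho$, but it can have negative
eigenvalues.

\begin{thm}
If $\rho$ is invertible, then there is a number $q<1$, depending on $\rho$,
such that for every $r$
$$
\Prob(\Phi_n^{\un}\text{ is not a density matrix})\le 2(k^2-1)\,q^r .
$$
\end{thm}

\begin{proof}
Positive definiteness is an open condition. Hence there is $a>0$ such that
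$\Phi_n^{\un}$ is a density matrix whenever $|\overline M-\Tr\rho M|\le a$ for
all $M$. If it is not a density matrix, then one of the $2(k^2-1)$ random
variables $\eta=a\pm(M-\Tr\rho M)$ has a negative sample sum
$\eta_1+\dots+\eta_r$. Each $\eta$ takes finitely many values, and
$t\mapsto\E\,e^{-t\eta}$ has value $1$ and derivative $-a$ at $0$. So we can
choose $t>0$ and $q<1$ with $\E\,e^{-t\eta}\le q$ for all of them. Then
$$
\Prob(\eta_1+\dots+\eta_r<0)\le \E\,e^{-t(\eta_1+\dots+\eta_r)}\le q^r,
$$
and we add these bounds.
\end{proof}

This is the standard device of Chernoff \cite{Ch}. It takes the place of the
multidimensional Cram\'er theorem quoted in \cite{PHM}.

\section{The constrained estimate}

The {\bf constrained estimate} $\Phi_n$ is the density matrix nearest to
$\Phi_n^{\un}$ in the Hilbert--Schmidt norm $\|\cdot\|$.

\begin{thm}
For every state $\rho$ we have $\|\E\,\Phi_n-\rho\|\le\sqrt{(k+1)/r}$. In
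particular, the bias of $\Phi_n$ tends to $0$.
\end{thm}

\begin{proof}
The true state is a competitor in the minimization, so
$\|\Phi_n-\Phi_n^{\un}\|\le\|\rho-\Phi_n^{\un}\|$. Therefore
$$
\|\E\,\Phi_n-\rho\|^2=\|\E(\Phi_n-\Phi_n^{\un})\|^2
\le\E\|\rho-\Phi_n^{\un}\|^2 .
$$
The error of the last diagonal entry is minus the sum of the other diagonal
errors, which are independent. Moreover, $\Var Z_{ii}\le\rho_{ii}$ and
$\Var X_{ij},\Var Y_{ij}\le\rho_{ii}+\rho_{jj}$. Thus the right-hand side is
\[
\frac2r\sum_{i<k}\Var Z_{ii}+\frac1{2r}\sum_{i<j}(\Var X_{ij}+\Var Y_{ij})
\le\frac{2+(k-1)}{r}. \qedhere
\]
\end{proof}

Much finer bounds for projected estimates, under other measurement schemes, are
proved in \cite{GKKT}.

\section{Optimal observables for a qubit}\label{S:qubit}

A qubit state is written as $\rho_\theta=\frac12(I+\theta\cdot\sigma)$, where
$\sigma$ is the triple of Pauli matrices and the column vector $\theta$ lies in
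the closed unit ball of $\mathbb R^3$. Fix a rotationally invariant probability
measure $\mu$ on the ball, for instance the normalized Lebesgue measure. The
{\bf average mean quadratic error matrix} of an estimate $\hat\theta$ is the
positive semidefinite matrix
$$
W=\int\E_\theta\big[(\hat\theta-\theta)(\hat\theta-\theta)^t\big]\,d\mu(\theta).
$$

\begin{example}\label{Ex:qubit}
This is the scheme of \cite{PHM}. Let $\bu(1),\bu(2),\bu(3)$ be linearly
independent unit vectors. Each observable $\bu(i)\cdot\sigma$ is measured on
$r$ copies of its own. Its outcomes are $\pm1$, with expectation
$\bu(i)\cdot\theta$. If $m_i$ is their sample mean, then the estimate is
defined by
\begin{equation}\label{E:def}
\bu(i)\cdot\hat\theta=m_i\qquad(1\le i\le3).
\end{equation}
The observables are {\bf complementary} when the three vectors are orthogonal.

Put $c=\int\Var_\theta(m_i)\,d\mu(\theta)$. The law of $m_i$ depends only on
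$r$ and $\bu(i)\cdot\theta$, so by rotational invariance $c$ is the same for
every direction. It is positive, since the variance vanishes only at the two
points $\theta=\pm\bu(i)$, which have measure zero. \qed
\end{example}

\begin{thm}\label{T:main}
In Example \ref{Ex:qubit} we have $\Det W\ge c^3$, with equality if and only if
the observables are complementary. Thus $\Det W$ is minimized exactly by the
complementary triples.
\end{thm}

\begin{proof}
By (\ref{E:def}), the errors $\bu(i)\cdot(\hat\theta-\theta)=m_i-\E_\theta m_i$
are centered and independent for each $\theta$. Averaging their products gives
\begin{equation}\label{E:key}
\bu(i)^t\,W\,\bu(j)=c\,\delta_{ij}.
\end{equation}
Use orthonormal coordinates in which $W=\Diag(\lambda_1,\lambda_2,\lambda_3)$.
Then (\ref{E:key}) says that the square matrix with $(i,a)$ entry
$\sqrt{\lambda_a/c}\;\bu(i)_a$ has orthonormal rows. So its columns have unit
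length, that is, $\lambda_a\sum_i\bu(i)_a^2=c$. Hence $\lambda_a>0$ and
\begin{equation}\label{E:sum}
\frac c{\lambda_1}+\frac c{\lambda_2}+\frac c{\lambda_3}
=\sum_{i}|\bu(i)|^2=3 .
\end{equation}
Three positive numbers with sum $3$ have product at most $1$, with equality
only when each is $1$. Thus $\Det W\ge c^3$, with equality exactly when $W=cI$.
By (\ref{E:key}), this happens exactly when the basis $\bu(1),\bu(2),\bu(3)$ is
orthonormal.
\end{proof}

Independence and rotational symmetry are also the starting point in \cite{PHM}.
There the equations (\ref{E:def}) are solved by inverting the matrix $T$ with
rows $\bu(i)$, the error matrix is computed at each state, and its integral is
brought to the form $c\,(T^tT)^{-1}$. Then $\Det T$ is read as a volume, and
Hadamard's bound for that volume is taken as known. All these steps are absent
above, where the only tools are orthonormal coordinates and the inequality of
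the arithmetic and geometric means.

The original proof is already short, so the gain lies in the computations and
the quoted inequality that are removed, more than in the number of lines. Some
inequality has to remain, because in view of (\ref{E:key}) the theorem implies
Hadamard's bound for three vectors. It is classical that this bound can be
reduced to the inequality of the means.

The identity (\ref{E:sum}) also carries more information than the determinant.
It says that the harmonic mean of the eigenvalues of $W$ is always $c$. Hence
$\Tr W\ge3c$ and $\max_a\lambda_a\ge c$, in both cases with equality only for
complementary observables. It shows as well that a scalar criterion is needed.
If two triples give $W\le W'$, then $W^{-1}-W'^{-1}$ is positive semidefinite
with trace $0$, so $W=W'$.

Since no formula for $W$ was used, the proof carries over to more levels and to
measures without symmetry.

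\begin{example}\label{Ex:k}
Let $\iL$ be the real space of traceless self-adjoint $k\times k$ matrices, of
dimension $N=k^2-1$. For observables $B_1,\dots,B_\ell$, let $\iL_s\subset\iL$
consist of the traceless real functions of $B_s$. Assume that $\iL$ is the
direct sum of the $\iL_s$, not necessarily an orthogonal one. The observables
are called complementary if $\Tr AA'=0$ for $A$ and $A'$ from different
summands.

Each $B_s$ is measured on $r$ copies of its own. This yields a sample mean
$\overline A$ for every $A\in\iL_s$, linear in $A$. The equations
$\Tr\hat\rho A=\overline A$ determine a self-adjoint estimate $\hat\rho$ of
trace 1. For an arbitrary probability measure $\mu$ on the states, define two
quadratic forms on $\iL$:
$$
W(A)=\int\E_\rho\big(\Tr(\hat\rho-\rho)A\big)^2\,d\mu(\rho),\qquad
S(A)=\frac1r\int\big(\Tr\rho A^2-(\Tr\rho A)^2\big)\,d\mu(\rho).
$$
The second one does not depend on the observables. Determinants are taken in a
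Hilbert--Schmidt orthonormal basis. \qed
\end{example}

\begin{prop}
If $S$ is positive definite in Example \ref{Ex:k}, then $\Det W\ge\Det S$, with
equality if and only if the spaces $\iL_s$ are pairwise $S$-orthogonal. If
$\mu$ is unitarily invariant, then $S$ is positive definite, and equality holds
if and only if the observables are complementary.
\end{prop}

\begin{proof}
Give $\iL$ the inner product belonging to $S$. Choose an orthonormal basis in
each $\iL_s$, and call all these unit vectors $\bu(1),\dots,\bu(N)$. On each
$\iL_s$ the forms $W$ and $S$ agree, both being the average variance of
$\overline A$. Different summands are $W$-orthogonal by independence. So
(\ref{E:key}) holds with $c=1$, and the proof of Theorem \ref{T:main} applies
with $N$ in place of $3$. It gives $\Det W/\Det S=\lambda_1\cdots\lambda_N\ge1$,
with equality exactly when the $\bu(i)$ are $S$-orthonormal.

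Let $\mu$ be unitarily invariant, and work in an eigenbasis of $A\in\iL$, with
eigenvalues $a_i$. The variance of $A$ is
$\sum_{i<j}\rho_{ii}\rho_{jj}(a_i-a_j)^2$. By invariance,
$\beta=\int\rho_{ii}\rho_{jj}\,d\mu$ is the same for every orthonormal basis
and all $i\ne j$. Hence
$$
S(A)=\frac\beta r\sum_{i<j}(a_i-a_j)^2=\frac{k\beta}{r}\Tr A^2 .
$$
It remains to see that $\beta>0$. For a fixed state, $\rho_{11}\rho_{22}$ is a
continuous nonnegative function of the basis, and it equals $1/k^2$ at the
Fourier transform of an eigenbasis of $\rho$. Its Haar average is therefore
positive, and $\beta$ is the $\mu$-integral of this average.
\end{proof}

For the invariant case, the optimality of complementary measurements is due to
\cite{BP}, see also \cite{PR}. The proposition does not assert that a
complementary family exists for given $k$ and given multiplicities. When $\mu$
sits at one invertible state, the identity behind the proof is closely related
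to the trace relation of Gill and Massar \cite{GM} for the Fisher information.
Optimal qubit designs at a single state are determined in \cite{Suzuki}.

For a qubit, $rS(v\cdot\sigma)=|v|^2-\int(v\cdot\theta)^2d\mu(\theta)$. This is
positive definite unless $\mu$ is concentrated on a pair of antipodal pure
states. Its principal axes are both orthogonal and $S$-orthogonal. So for every
other $\mu$, invariant or not, the complementary triple along these axes
minimizes $\Det W$.

\section{Conclusion}

For three linearly independent spin measurements and a rotationally invariant
average, the choice of directions cannot change the harmonic mean of the
eigenvalues of the average error matrix of the linear estimate. It can only
make these eigenvalues unequal, and it does so unless the observables are
complementary. This accounts at once for the minimum of the determinant, of the
trace and of the largest eigenvalue, without a formula for the estimate or for
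its error matrix.

\begin{thebibliography}{99}

\bibitem{BP} T. Baier and D. Petz, Complementarity and state estimation,
Rep. Math. Phys. {\bf 65}, 203--214, 2010.

\bibitem{Ch} H. Chernoff, A measure of asymptotic efficiency for tests of a
hypothesis based on the sum of observations, Ann. Math. Statist. {\bf 23},
493--507, 1952.

\bibitem{GM} R.D. Gill and S. Massar, State estimation for large ensembles,
Phys. Rev. A {\bf 61}, 042312, 2000.

\bibitem{GKKT} M. Gu\c{t}\u{a}, J. Kahn, R. Kueng and J.A. Tropp, Fast state
tomography with optimal error bounds, arXiv:1809.11162.

\bibitem{Kiefer} J. Kiefer, Construction and optimality of generalized Youden
designs, in {\it A Survey of Statistical Design and Linear Models}, ed. J.N.
Srivastava, North-Holland, 333--353, 1975.

\bibitem{PHM} D. Petz, K.M. Hangos and A. Magyar, Point estimation of states of
finite quantum systems, arXiv:quant-ph/0610124.

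\bibitem{PR} D. Petz and L. Ruppert, Efficient quantum tomography needs
complementary and symmetric measurements, arXiv:1011.5210.

\bibitem{RS} A. Roy and A.J. Scott, Weighted complex projective 2-designs from
bases: optimal state determination by orthogonal measurements,
arXiv:quant-ph/0703025.

\bibitem{Scott} A.J. Scott, Tight informationally complete quantum
measurements, arXiv:quant-ph/0604049.

\bibitem{Suzuki} J. Suzuki, Quantum-state estimation problem via optimal design
of experiments, arXiv:2012.11949.

\bibitem{WF} W.K. Wootters and B.D. Fields, Optimal state-determination by
mutually unbiased measurements, Ann. Physics {\bf 191}, 363--381, 1989.

\end{thebibliography}

\end{document}
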